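# Compact Proofs That Structureless Errors Do Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gross et al. (2024) found that proofs of model performance break down on the part of a model that looks like noise: worst-case bounds compound across components, although the actual errors do not. We close this gap for deep nonlinear residual networks with Gaussian latent inputs. Our model is an arbitrary Lipschitz mechanism plus up to $d^2$ unexplained smooth neurons, where $d$ is the width. Given the mean pre-activation of each such neuron, three spectral checks prove that their errors add in quadrature on almost all inputs. The checks are deterministic, take time quadratic in the number of unexplained weights, and are passed by random weights. For sign-symmetric networks, such as bias-free tanh networks, the means vanish and no activation statistics are needed. When depth equals width, the proof reduces the certified amplification of errors from $\exp(\sqrt d/\operatorname{polylog} d)$ to a constant. Both its error bound and the noise level it tolerates are then optimal up to polylogarithmic factors.

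## 1 Introduction

A formal guarantee about a neural network is useful only if its proof is short enough to check. Gross et al. [1] proposed deriving short proofs from mechanistic interpretations, and tested the idea on a one-layer transformer. They met a general obstacle. An interpretation leaves a remainder that looks like noise, and a sound proof must allow for the possibility that it is not noise. The resulting bounds multiply from one component to the next. They speculated that there is often no short, intelligible reason why such errors fail to compound across layers [1, §5.3], and suggested heuristic guarantees as a way out.

Randomly initialized residual networks are known to be stable with high probability [4, 5]. That statement concerns a distribution of networks, and certifies nothing about a given one.

In this work we give a short argument that applies to a given network. As an example, take
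$$h_l=h_{l-1}+\sigma V_l\tanh(W_lh_{l-1}),\qquad h_0\sim N(0,\mathrm{Id}_d),$$
with $d$ layers, random unit weight vectors, and $\sigma=d^{-1/2}(\log d)^{-C}$ for a large constant $C$. Any proof that pessimizes over the slopes of the neurons must allow errors to grow by $\exp(\sqrt d/\operatorname{polylog}d)$. Ours shows that errors of total norm at most 1 grow by at most a factor of 2, on all but a superpolynomially small fraction of inputs. Up to constants, the same certificate remains valid after inserting any odd mechanism of bounded total Lipschitz constant, even one chosen adversarially after seeing the weights.

The reason is as follows. For errors to conspire on a typical input, the earlier layers must shape the distributions seen by many later neurons at once. We show that a Lipschitz image of an $n$-dimensional Gaussian cannot do this. Once means are accounted for, it can make only about $n$ neurons atypical, and a spectral check on the weights proves it. This keeps the next Jacobian bounded on most inputs. The residual stream therefore remains essentially a Lipschitz image of a Gaussian, and the argument repeats without loss.

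## 2 Proofs for partly understood models

**Theorem template.** Let $\mathcal M$ be a model, $\bar{\mathcal M}$ its interpretation, and $f$ a score. We seek bounds
$$\mathbb E_x f(x,\mathcal M(x))\ \ge\ \mathbb E_x f(x,\bar{\mathcal M}(x))-\text{error}.$$
Such a bound converts any guarantee about the interpretation into one about the model.

**Soundness and length.** As in [1], a proof consists of a computation on the weights and a theorem stating what its outcome implies. The theorem must hold for all weights. Randomness of the weights is used only to show that the computation usually succeeds. Length is the number of arithmetic operations on reals.

## 3 Setting

**Model architecture.** The input is $x\sim N(0,\mathrm{Id}_n)$ and the residual stream is $\mathbb R^d$, with $1\le n\le d$. The *interpretation* consists of a 1-Lipschitz embedding $E:\mathbb R^n\to\mathbb R^d$ and $\lambda_l$-Lipschitz maps $F_l:\mathbb R^d\to\mathbb R^d$ for $l=1,\dots,L$. We are given a bound $K\ge\prod_l(1+\lambda_l)$. These maps are otherwise arbitrary.

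Each layer also has $k\ge d$ *unexplained neurons*. Neuron $i$ lies in layer $l(i)$, and has unit vectors $v_i,w_i\in\mathbb R^d$ and a bias $\beta_i$. With noise scale $\sigma>0$, the model computes
$$h_0=E(x),\qquad z_i=\langle w_i,h_{l(i)-1}\rangle+\beta_i,\qquad h_l=h_{l-1}+F_l(h_{l-1})+\sigma\sum_{l(i)=l}\phi(z_i)v_i. \tag{1}$$
Setting $\sigma=0$ gives the interpreted stream $\bar h_l$.

The activation $\phi$ is smooth, and each of its derivatives of positive order is bounded. Examples are tanh, GELU, SiLU and softplus. Constants $c,C$ depend only on $\phi$ unless stated otherwise.

We write $m=kL$ and assume $m\le d^2$. Put $B=m/d$, which equals the depth when $k=d$. For a set $I$ of layers, put $B_I=k|I|/d$, and write $i\in I$ for $l(i)\in I$. *Random weights* means that all $v_i,w_i$ are independent and uniform on the unit sphere.

**Mean pre-activations.** Let $\operatorname{clip}$ truncate to $[-d,d]$. Numbers $b_1,\dots,b_m$ are *valid means* if
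$$\sum_i\big(\mathbb E_x\operatorname{clip}(z_i-b_i)\big)^2\le n+B. \tag{M}$$
Valid means always exist: round a root of $b\mapsto\mathbb E\operatorname{clip}(z_i-b)$ to a multiple of $1/d$.

Call the network *odd* if $E$, all $F_l$ and $\phi$ are odd and all $\beta_i=0$. Then $z_i(-x)=-z_i(x)$, so $b=0$ is valid.

## 4 Proofs of model performance

### 4.1 The pessimal baseline

Pessimal ablation gives each unexplained neuron its worst possible value or slope. For tanh, values lie in $[-1,1]$ and slopes in $[0,1]$. Even exact optimization over these ranges gives poor bounds.

**Proposition 1.** *For random weights, with probability at least $1-(L+1)e^{-cd}$, there are $a_i\in[-1,1]$ and $c_i\in[0,1]$ such that*
$$\Big\|\sigma\sum_i a_iv_i\Big\|\ge\frac{\sqrt B}{2}\,\sigma\sqrt m,\qquad \Big\|\prod_{l=L}^{1}\Big(\mathrm{Id}+\sigma\sum_{l(i)=l}c_iv_iw_i^\top\Big)\Big\|\ge\Big(1+\frac{\sigma k}{4d}\Big)^L .$$

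### 4.2 A quadratic proof

A *dyadic interval* is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. Let $\mathcal D_t$ consist of those contained in $\{1,\dots,t\}$. Put $\Omega_i=w_iw_i^\top-\mathrm{Id}/d$.

**Definition (spectral test).** The triple $(v,w,b)$ *passes at level $\tau$* if the following hold for all $I\in\mathcal D_L$.

- **(T1)** No direction is overused:
$$\Big\|\sum_{i\in I}v_iv_i^\top\Big\|\le\tau B_I,\qquad\Big\|\sum_{i\in I}w_iw_i^\top\Big\|\le\tau B_I.$$
- **(T2)** Viewed as matrices, the neurons are nearly orthogonal: for all $c\in\mathbb R^m$,
$$\Big\|\sum_ic_iv_iw_i^\top\Big\|_F^2\le\tau\|c\|^2,\qquad \Big\|\sum_ic_i\Omega_i\Big\|_F^2\le\tau\|c\|^2.$$
- **(T3)** Neurons with similar means cancel: all $|b_i|\le\tau$, and for every $a\in\mathbb R$,
$$\Big\|\sum_{i\in I,\ b_i\ge a}v_i\Big\|^2\le\tau dB_I,\qquad \Big\|\sum_{i\in I,\ b_i\ge a}v_iw_i^\top\Big\|^2\le\tau B_I.$$

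Our main result says that these conditions rule out compounding.

**Theorem 2 (soundness).** *There is a constant $C$ with the following property. Let $\tau\ge\log_2(2d)$, $\Gamma=(2K\tau)^C\le d$ and $1\le p\le\sqrt B$. Suppose that $b$ is a list of valid means, that $(v,w,b)$ passes at level $\tau$, and that*
$$\Gamma\sigma\sqrt{n+pB}\le1. \tag{2}$$
*Then for all $x$ outside a set of probability at most $e^{-p}$:*

*(a) $\max_l\|h_l-\bar h_l\|\le\Gamma\sigma\sqrt m$.*

*(b) Adding arbitrary further errors to the stream at any layers, with norms summing to $R\le\sqrt p$, changes every $h_l$ by at most $2KR$.*

**Theorem 3 (length and completeness).** *The test takes $O(N^2)$ operations, where $N=2md$ is the number of unexplained weights.*

*Suppose the weights are random, $d\ge2$ and $C\log^2d\le\tau\le d$. Suppose each $b_i\in[-\tau,\tau]$ is a multiple of $1/d$ that depends only on the $w$'s and on the $v$'s of earlier layers. Then the test passes with probability at least $1-d^{-10}$.*

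The rounded means of Section 3 have the required dependence whenever the interpretation and biases do not depend on $v$. For odd networks we take $b=0$, and the test does not involve the interpretation. One successful run then covers every odd interpretation with the given bound $K$.

**Corollary 4.** *Suppose $f(x,h)\in[0,1]$ and $|f(x,h)-f(x,h')|\le\|h-h'\|/(\mu\sqrt d)$. Under the hypotheses of Theorem 2,*
$$\mathbb Ef(x,h_L)\ge\mathbb Ef(x,\bar h_L)-\Gamma\sigma\sqrt B/\mu-e^{-p}.$$

This is immediate from (a). For example, given target signs $y_j(x)$, the score $\frac1d\sum_j\min\{1,(y_j(x)h_j)_+/\mu\}$ qualifies. It is a lower bound on the fraction of output coordinates with the correct sign.

## 5 Results on tightness and understanding

### 5.1 The quadratic proof is nearly tight

**Proposition 5.** *Take random weights, $\phi=\tanh$, $n=d$, $E(x)=x$, $F_l=0$ and $\beta_i=0$. If $\sigma^2B\le1/100$, then $\mathbb E_{x,v,w}\|h_L-\bar h_L\|^2\ge c\sigma^2m$.*

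So the bound in Theorem 2(a) is optimal up to $\Gamma$, which is polylogarithmic when $K$ and $\tau$ are. At $\sigma\asymp B^{-1/2}$ the true error is comparable to the signal, which has norm about $\sqrt d$. When $B$ is at least of order $n$, condition (2) reaches this noise level up to a factor $O(\Gamma\sqrt p)$.

Smaller noise gives failure probabilities too small for direct testing to establish. With $L=k=n=d$ and $\sigma=d^{-3/4}/(2\Gamma)$, the exceptional set has probability at most $e^{-\sqrt d}$.

### 5.2 More understanding lets a proof tolerate more noise

When $B\ll n$, the term $n$ dominates (2). It can be removed if more is known about the model.

**Theorem 6.** *(i) Suppose we are also given mean slopes $\gamma_i$ satisfying*
$$\sum_i(\mathbb E\phi'(z_i)-\gamma_i)^2\le B,\qquad \Big\|\sum_{i\in I}\gamma_iv_iw_i^\top\Big\|^2\le\tau B_I\quad(I\in\mathcal D_L).$$
*Then Theorem 2 holds with (2) replaced by $\Gamma\sigma\sqrt{pB}\le1$. Theorem 3 extends to the added spectral check if $|\gamma_i|\le\|\phi'\|_\infty$ and $\gamma_i$ has the dependence required of $b_i$.*

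*(ii) Fix $\delta\in(0,1)$ and let $d$ be sufficiently large. Suppose $E$ and the $F_l$ are explicitly given affine maps, with $K\le\log d$, $|\beta_i|\le\log d$ and $\|\mathbb E\bar h_l\|\le\sqrt d\log d$. Let $1\le p\le\sqrt B$ and $d^\delta\sigma\sqrt{pB}\le1$. There is a deterministic test of length $d^{O_\delta(1)}$, given no activation statistics, whose success implies the conclusions of Theorem 2 with $d^\delta$ in place of $\Gamma$. Random weights, independent of the interpretation and biases, pass it with probability at least $1-2d^{-10}$.*

In (ii), evaluating a derivative of $\phi$ or an elementary function counts as one operation. The table summarizes the proofs for $p=1$, ignoring powers of $K\tau$.

| Proof | What must be known | Length | Tolerated $\sigma$ |
|---|---|---|---|
| Pessimal ablation | Lipschitz constants | any | at most $1/B$ |
| Theorem 2 | also the means (free if odd) | $O(N^2)$ | $(n+B)^{-1/2}$ |
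| Theorem 6(i) | also the mean slopes | $O(N^2)$ | $B^{-1/2}$ |
| Theorem 6(ii) | an affine interpretation | $d^{O_\delta(1)}$ | $d^{-\delta}B^{-1/2}$ |

## 6 Related Work

**Stability of residual networks.** Zhang et al. [4] and Marion et al. [5] identify $L^{-1/2}$ as the critical scale for random initialization. Their conclusions hold with high probability over the weights. The closest deterministic result is by Bayer, Friz and Tapia [6], who bound stability on all inputs by rough-path norms of the weight sequence. They work with a fixed family of vector fields driven linearly by the weights. Here each neuron has its own nonlinear read-in, and the width grows with the depth. Our Lemma 7 is a dyadic form of the Young summation argument that they use.

**Formal verification.** Products of operator norms, and semidefinite bounds that constrain each neuron's slope separately [7], are valid for every choice of slopes. Proposition 1 therefore applies to them.

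**Heuristic estimation.** Christiano, Neyman and Xu [2] propose presuming independence where proofs are unavailable. Wu et al. [3] estimate expected outputs of wide random networks faster than sampling. Their guarantees are averages over the weights, at constant depth. Our conclusion is coarser, but holds for every network that satisfies the hypotheses of Theorem 2, at depths up to the width.

**Gaussian projections.** That most projections of a well-spread distribution are nearly Gaussian goes back to Sudakov [8] and to Diaconis and Freedman [9]; see also Meckes [10]. Lemma 9 concerns a fixed, checkable family of directions, and allows the distribution to depend on that family. Stein's method has been combined with Poincaré inequalities before, in [11, 12]. Theorem 6(ii) uses the classical ideas of Picard iteration and shadowing.

## 7 Conclusion and Future Work

**Summary.** In the networks (1), the failure of structureless errors to compound has a short proof, resting on three readable conditions on the weights. The proof needs only Lipschitz bounds for the interpretation and one mean per neuron.

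**Limitations and future work.** Outside the odd and affine cases, (M) is a hypothesis. Valid means can be obtained from polynomially many forward passes, but the guarantee is then statistical. We have not optimized the exponent in $\Gamma$, so the results are asymptotic. We do not treat ReLU neurons, discrete tokens, unexplained attention heads, or $m>d^2$. Finally, our test multiplies matrices. It does not give the linear-length proofs that Gross et al. also sought.

## References

1. J. Gross, R. Agrawal, T. Kwa, E. Ong, C. H. Yip, A. Gibson, S. Noubir, L. Chan. Compact proofs of model performance via mechanistic interpretability. arXiv:2406.11779, 2024.
2. P. Christiano, E. Neyman, M. Xu. Formalizing the presumption of independence. arXiv:2211.06738, 2022.
3. W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
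4. H. Zhang, D. Yu, M. Yi, W. Chen, T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor τ. arXiv:1903.07120, 2019.
5. P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. *JMLR* 26, 2025.
6. C. Bayer, P. Friz, N. Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566, 2022.
7. M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
8. V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19, 1978.
9. P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
10. E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438, 2011.
11. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
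12. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.
13. M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
14. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
15. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
16. J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.
17. D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

## A Mathematical definitions and tools

The norm $\|\cdot\|$ is Euclidean on vectors and is the operator norm on matrices. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_F^2$. We write $a\lesssim b$ for $a\le(2K\tau)^Cb$. Note that $L\le B\le d$ and $B_I\ge1$.

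A dyadic interval $J$ with $|J|\ge2$ has a left half $J^-$ and a right half $J^+$. For a sequence $y_0,y_1,\dots$, put
$$\Delta_Iy=y_{\max I}-y_{\min I-1},\qquad [y]_t=\Big(\sum_{I\in\mathcal D_t}\|\Delta_Iy\|^2\Big)^{1/2}.$$
There are at most $\tau$ dyadic lengths up to $L$, and each set $\{1,\dots,l\}$ is a disjoint union of at most $\tau$ dyadic intervals. Hence
$$\sum_{I\in\mathcal D_t}B_I\le\tau B,\qquad \max_{l\le t}\|y_l-y_0\|\le\sqrt\tau\,[y]_t. \tag{3}$$
For dyadic $I$ and $l\in I$, repeated halving gives
$$y_{l-1}=y_{\min I-1}+\sum_{J\subseteq I:\ l\in J^+}\Delta_{J^-}y, \tag{4}$$
where $J$ runs over dyadic intervals.

We use the following published results. Here $x,g$ are independent standard Gaussian vectors, and $f$ is a Lipschitz map into a finite-dimensional space.

- **Poincaré** [13]. $\operatorname{Var}f(x)\le\mathbb E\|\nabla f(x)\|_F^2$.
- **Concentration** [13]. If $\Pr(G)\ge\frac12$, then $\Pr(\operatorname{dist}(x,G)\ge r)\le e^{-r^2/2}$.
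- **Maurey–Pisier** [14]. In any norm, $\mathbb E\|f(x)-\mathbb Ef\|^2\le\frac{\pi^2}4\mathbb E\|\nabla f(x)g\|^2$.
- **Gaussian series** [15]. A $d\times d$ matrix $H$ that is linear in $g$ satisfies $\mathbb E\|H\|^2\le C\log(2d)\max\{\|\mathbb EH^\top H\|,\|\mathbb EHH^\top\|\}$.
- **Matrix Chernoff** [15]. Let $a_i\in\mathbb R^D$ be independent, with $\|a_i\|\le1$ and $\|\sum\mathbb Ea_ia_i^\top\|\le\mu$. For $y\ge e\mu$, we have $\Pr(\|\sum a_ia_i^\top\|\ge y)\le D(e\mu/y)^y$.
- **Matrix Freedman** [16]. Let $\xi_i$ be $d_1\times d_2$ martingale differences with $\|\xi_i\|\le1$. Suppose $\sum\mathbb E_{i-1}\xi_i\xi_i^\top$ and $\sum\mathbb E_{i-1}\xi_i^\top\xi_i$ have norm at most $s$. Then $\Pr(\|\sum\xi_i\|\ge y)\le(d_1+d_2)e^{-y^2/(2s+2y/3)}$.
- **Burkholder** [17]. For real martingale differences and $a\ge2$, $\|\sum\xi_i\|_{L^a}^2\le C_a\sum\|\xi_i\|_{L^a}^2$.

## B Stability along one path

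Put $\theta=1/(8K\tau^{3/2})$. We first show that cancellation within dyadic intervals prevents compounding.

**Lemma 7.** *Let $M_1,\dots,M_t$ be matrices, put $M_I=\sum_{l\in I}M_l$, and suppose $Q:=(\sum_{I\in\mathcal D_t}\|M_I\|^2)^{1/2}\le\theta$. Suppose that, for some $r_l\ge0$,*
$$X_l=X_{l-1}+M_lX_{l-1}+a_l,\qquad\|a_l\|\le\lambda_l\|X_{l-1}\|+r_l,\qquad\|X_0\|+\sum_l r_l\le R.$$
*Put $Z_l=\sum_{j\le l}M_jX_{j-1}$. Then*
$$\max_l\|X_l\|\le2KR,\qquad[X]_t\le3\sqrt\tau KR,\qquad\max_l\|Z_l\|\le RQ/\theta.$$

*Proof.* Let $\zeta=\max_l\|Z_l\|$ and $U=K(R+\zeta)$. We have $\|X_l\|\le R+\zeta+\sum_{j\le l}\lambda_j\|X_{j-1}\|$, so by induction
$$\|X_l\|\le(R+\zeta)\prod_{j\le l}(1+\lambda_j)\le U.$$
It follows that $\sum_l\|a_l\|\le(K-1)(R+\zeta)+R\le U$. Hence $[X]_t\le\sqrt\tau U+[Z]_t$.

By (4),
$$\Delta_IZ=M_IX_{\min I-1}+\sum_{J\subseteq I}M_{J^+}\Delta_{J^-}X.$$
Over all $I$ of one length, the norms of the last sum total at most $Q[X]_t$, by Cauchy–Schwarz. Therefore
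$$[Z]_t\le QU+\sqrt\tau Q[X]_t\le2\tau QU+\tfrac12[Z]_t,$$
so $[Z]_t\le4\tau QU$. By (3), $\zeta\le\frac Q{2\theta}(R+\zeta)$. This gives $\zeta\le R$, and then $\zeta\le RQ/\theta$, $U\le2KR$ and $[Z]_t\le R$. ∎

For any sequence $h=(h_0,\dots,h_t)$, define $z_i$ as in (1), and put
$$N_l(h)=\sigma\sum_{l(i)\le l}\phi(z_i)v_i,\qquad Q_t(h)=\sigma\Big(\sum_{I\in\mathcal D_t}\Big\|\sum_{i\in I}\phi'(z_i)v_iw_i^\top\Big\|^2\Big)^{1/2}.$$
For the actual stream, the induction at the start of the last proof gives
$$\max_{l\le t}\|h_l-\bar h_l\|\le K\max_{l\le t}\|N_l(h)\|. \tag{5}$$

Let $D_0(h)=h_0$. For $l\ge1$, let $D_l(h)$ be $h_l$ minus the right side of the recursion in (1). Put
$$\rho(h,h')=\sum_{l=0}^t\|D_l(h)-D_l(h')\|.$$
For the streams of two inputs $x,x'$, this is at most $\|x-x'\|$.

**Lemma 8 (shadowing).** *Assume (T1) and (T2). Let $\rho(h,h')\le R$, and suppose*
$$\bar Q:=Q_t(h)+2\|\phi''\|_\infty K\tau^{3/2}\sigma\sqrt B\,R\le\theta.$$
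*Then $X=h'-h$ satisfies $\max_l\|X_l\|\le2KR$ and $[X]_t\le3\sqrt\tau KR$. Moreover, $Q_t(h')\le\bar Q$ and $\max_l\|N_l(h')-N_l(h)\|\le R\bar Q/\theta$.*

*Proof.* By the mean value theorem, $\phi(z_i')-\phi(z_i)=c_i\langle w_i,X_{l(i)-1}\rangle$, where
$$|c_i-\phi'(z_i)|\le\|\phi''\|_\infty|\langle w_i,X_{l(i)-1}\rangle|.$$
So $X$ satisfies the recursion of Lemma 7, with $M_l=\sigma\sum_{l(i)=l}c_iv_iw_i^\top$ and $Z_l=N_l(h')-N_l(h)$.

Suppose $\|X_j\|\le2KR$ for all $j<l$. By (T1),
$$\sum_{l(i)\le l}\langle w_i,X_{l(i)-1}\rangle^2\le\tau B(2KR)^2.$$
Apply (T2) on each interval of $\mathcal D_l$. Each neuron lies in at most $\tau$ of them, so the quantity $Q$ for $M_1,\dots,M_l$ is at most $\bar Q$. Lemma 7 gives $\|X_l\|\le2KR$.

By induction, Lemma 7 applies up to layer $t$. The same estimate with $\phi'(z_i')$ in place of $c_i$ gives $Q_t(h')\le\bar Q$. ∎

## C Details of the quadratic proof

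### C.1 Proof strategy

We prove Theorems 2 and 6(i) together. Put $B_*=n+B$ for the former and $B_*=B$ for the latter. Define the closed sets
$$G_t=\Big\{x:\ Q_t(h(x))\le\Gamma_1\sigma\sqrt{B_*},\ \ \max_{l\le t}\|N_l(h(x))\|\le\Gamma_1\sigma\sqrt m\Big\}.$$
We show by induction that $\Pr(G_t)\ge\frac12$ for all $t\le L$, and then amplify this probability by concentration.

Here $\Gamma_1$ is a fixed power of $2K\tau$, chosen in C.4, and $\Gamma$ is a sufficiently larger power. The constants in $\lesssim$ do not depend on $\Gamma_1$, $\Gamma$ or $t$.

We have $G_0=\mathbb R^n$. In C.2–C.4, we assume $\Pr(G_{t-1})\ge\frac12$ and consider only neurons with $l(i)\le t$.

### C.2 The history is almost a Lipschitz image of the input

Encode the history as the block vector
$$Y=\big(h_0,(\Delta_Jh)_{J\in\mathcal D_{t-1}}\big),$$
and define $\bar Y$ from $\bar h$ in the same way. Lemma 7 with $M_l=0$ shows that $\bar Y$ is $4\sqrt\tau K$-Lipschitz in $x$.

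Let $r=\sqrt{40\log d}$, and suppose $\operatorname{dist}(x,G_{t-1})\le r+1$. For large enough $\Gamma$, Lemma 8 gives
$$Q_{t-1}(h(x))\le\theta/2,\qquad\max_{l<t}\|N_l(h(x))\|\le\sqrt d+r+1.$$
A second application, with $R\to0$, gives $\|\nabla Y(x)\|\le4\sqrt\tau K$ wherever the derivative exists. Since $|\mathcal D_{t-1}|\le2d$, (5) also gives $\|Y(x)-\bar Y(x)\|\lesssim d$.

Define the cutoff $\chi(x)=\min\{1,(r+1-\operatorname{dist}(x,G_{t-1}))_+\}$, and put
$$\tilde h=\bar h+\chi\,(h-\bar h),\qquad\tilde Y=\bar Y+\chi\,(Y-\bar Y).$$
Then $\tilde Y$ encodes $\tilde h$. Write $\tilde z_i$ for the pre-activations of $\tilde h$.

The event $\mathcal B=\{\operatorname{dist}(x,G_{t-1})\ge r\}$ has probability at most $d^{-20}$, and off it $\tilde z_i=z_i$. The bounds above give $\|\nabla\tilde Y\|\lesssim1+d\,\mathbf 1_{\mathcal B}$ almost everywhere. Consequently
$$\mathbb E\big[\|\nabla\tilde Y\|^2\xi\big]\lesssim1+\mathbb E\xi\qquad\text{whenever }0\le\xi\lesssim d^{10}. \tag{6}$$
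With the Poincaré inequality, this yields
$$\operatorname{Var}f(\tilde Y)\lesssim1+\mathbb E\|\nabla f(\tilde Y)\|_F^2\qquad\text{whenever }\sup\|\nabla f\|_F\lesssim d^5. \tag{7}$$
Let $\Sigma$ be the covariance of $\tilde Y$. Apply (7) to linear functionals, and the Poincaré inequality to $\tilde Y$, whose derivative has rank at most $n$. We obtain
$$\|\Sigma\|\lesssim1,\qquad\operatorname{tr}\Sigma\lesssim n. \tag{8}$$

By (4), $\tilde h_{l-1}$ is the sum of the block $\tilde h_0$ and the blocks $\Delta_{J^-}\tilde h$ with $l\in J^+$. Let $\pi_l$ be the indicator vector of these blocks, so $\|\pi_l\|^2\le2\tau$. With $u_i=\pi_{l(i)}\otimes w_i$, we have
$$\tilde z_i=\beta_i+\langle u_i,\tilde Y\rangle.$$

### C.3 Few neurons can be atypical

Call a family of tensors $(a_i)$ *Bessel* if $\|\sum c_ia_i\|_F\lesssim\|c\|$ for all $c$. By duality, this is equivalent to $\sum\langle a_i,y\rangle^2\lesssim\|y\|_F^2$ for all $y$. If $(a_i)$ is Bessel and $\|a_i'\|_F\lesssim1$, then $(a_i\otimes a_i')$ is Bessel. To see this, apply the definition to each coordinate of the second factor and sum.

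By (T2), the families $v_i\otimes u_i$, $\pi_{l(i)}\otimes\Omega_i$ and $\pi_{l(i)}\pi_{l(i)}^\top\otimes\Omega_i$ are therefore Bessel. So is $u_i^{\otimes3}$. Indeed, $w_i^{\otimes3}=\Omega_i\otimes w_i+(\mathrm{Id}/d)\otimes w_i$, and by (T1)
$$\Big\|\sum c_i(\mathrm{Id}/d)\otimes w_i\Big\|_F^2=\frac1d\Big\|\sum c_iw_i\Big\|^2\le\frac{\tau B}d\|c\|^2\le\tau\|c\|^2.$$

Let $\psi\in\{\phi,\phi',\phi''\}$. Put $\psi_s(b)=\mathbb E\psi(b+\sqrt s\,g)$ for a standard normal $g$, and $s_l=\operatorname{Var}(\tilde h_{l-1})/d\lesssim1$.

**Lemma 9.** *The numbers $\epsilon_i^\psi=\mathbb E\psi(\tilde z_i)-\psi_{s_{l(i)}}(b_i)$ satisfy $\sum_i(\epsilon_i^\psi)^2\lesssim n+B$.*

*Proof.* Let $\mu_i=\mathbb E\tilde z_i$, $y_i=\tilde z_i-\mu_i$ and $\nu_i=\mathbb Ey_i^2\lesssim1$. Since $\partial_s\psi_s=\frac12(\psi'')_s$, the function $\psi_s(b)$ is $C$-Lipschitz in both $s$ and $b$. It therefore suffices to bound three errors separately.

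*Non-Gaussianity.* Define
$$f_i(y)=\int_0^1\mathbb E_g\,\psi'\Big(\mu_i+\omega y+\sqrt{(1-\omega^2)\nu_i}\;g\Big)\,d\omega.$$
Then $|f_i'|,|f_i''|\le C$. Differentiate $\mathbb E_g\psi(\mu_i+\omega y+\sqrt{(1-\omega^2)\nu_i}\,g)$ in $\omega$ and integrate by parts in $g$. This gives Stein's equation
$$yf_i(y)-\nu_if_i'(y)=\psi(\mu_i+y)-\psi_{\nu_i}(\mu_i).$$

Fix a unit vector $c$. Put $\alpha_i=\mathbb Ef_i'(y_i)$ and
$$\Phi=\sum_ic_i\big(f_i(y_i)-\alpha_iy_i\big)u_i,$$
viewed as a function of $\tilde Y$. By Stein's equation and Cauchy–Schwarz,
$$\sum_ic_i\big(\mathbb E\psi(\tilde z_i)-\psi_{\nu_i}(\mu_i)\big)=\mathbb E\langle\tilde Y-\mathbb E\tilde Y,\Phi\rangle\le\sqrt{\operatorname{tr}\Sigma\cdot\operatorname{Var}\Phi}.$$
The derivative $\nabla\Phi=\sum c_i(f_i'(y_i)-\alpha_i)u_i^{\otimes2}$ has mean zero, and $\|\nabla\Phi\|_F\lesssim d$. The second derivative $\sum c_if_i''(y_i)u_i^{\otimes3}$ has Euclidean norm $\lesssim1$ everywhere, by the Bessel property. Two applications of (7) give
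$$\operatorname{Var}\Phi\lesssim1+\operatorname{Var}(\nabla\Phi)\lesssim1.$$
Since $c$ was arbitrary, $\sum_i(\mathbb E\psi(\tilde z_i)-\psi_{\nu_i}(\mu_i))^2\lesssim n$.

*Variances.* We have $\nu_i-s_{l(i)}=\langle\Sigma,\pi_{l(i)}\pi_{l(i)}^\top\otimes\Omega_i\rangle$. By the Bessel property and (8),
$$\sum_i(\nu_i-s_{l(i)})^2\lesssim\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\lesssim n.$$

*Means.* Let $e_i=\mathbb E\operatorname{clip}(\tilde z_i-b_i)$. It differs from the corresponding expectation in (M) by at most $2d^{-19}$. Hence $\sum e_i^2\le2(n+B)+1\le5d$.

Since $d\ge\Gamma$, we may assume that $d$ is large and $\nu_i\le d$. If $|\mu_i-b_i|>d/2$, Chebyshev's inequality gives $|e_i|\ge d/4-20>\sqrt{5d}$, a contradiction. So $|\mu_i-b_i|\le d/2$, and
$$|\mu_i-b_i-e_i|\le\mathbb E\big[|y_i|\mathbf 1_{|y_i|>d/2}\big]\le2\nu_i/d.$$
As $m\le d^2$, we conclude that $\sum_i(\mu_i-b_i)^2\lesssim n+B$. ∎

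### C.4 Typical neurons cancel

**Lemma 10.** *Let $a_i=v_i/\sqrt d$ for all $i$, or $a_i=v_iw_i^\top$ for all $i$. For $I\in\mathcal D_t$,*
$$\Big\|\sum_{i\in I}\psi_{s_{l(i)}}(b_i)a_i\Big\|\lesssim\sqrt{B_I}.$$

*Proof.* For smooth $f$, write $f(b_i)=f(-\tau)+\int_{-\tau}^\tau f'(a)\mathbf 1_{b_i\ge a}\,da$. Then (T3) gives, for each $J\in\mathcal D_t$,
$$\Big\|\sum_{i\in J}f(b_i)a_i\Big\|\lesssim\big(|f(-\tau)|+\|f'\|_\infty\big)\sqrt{B_J}. \tag{9}$$
By (4), the sum in the lemma equals
$$\sum_{i\in I}\psi_{s_{\min I}}(b_i)a_i+\sum_{J\subseteq I}\ \sum_{i\in J^+}\big(\psi_{s_{\min J^+}}-\psi_{s_{\min J}}\big)(b_i)\,a_i.$$
The first term has norm $\lesssim\sqrt{B_I}$ by (9).

For the others, $\psi_s-\psi_{s'}$ and its derivative are bounded by $C|s-s'|$. The triangle inequality for standard deviations gives
$$|s_{\min J^+}-s_{\min J}|\lesssim\big(\operatorname{Var}(\Delta_{J^-}\tilde h)/d\big)^{1/2}.$$
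By (9), Cauchy–Schwarz and (8), the double sum has norm
$$\lesssim\Big(\sum_{J\subseteq I}B_J\Big)^{1/2}(\operatorname{tr}\Sigma/d)^{1/2}\lesssim\sqrt{B_I}.\qquad∎$$

**Lemma 11.** *For $I\in\mathcal D_t$, put $S_I^\psi=\sum_{i\in I}\psi(\tilde z_i)v_i$ and $T_I=\sum_{i\in I}\phi'(\tilde z_i)v_iw_i^\top$. Then*
$$\mathbb E\|S_I^\psi\|^2\lesssim dB_I,\qquad\sum_{I\in\mathcal D_t}\mathbb E\|T_I\|^2\lesssim B_*.$$

*Proof.* Lemmas 9 and 10, with (T1) and $n+B\le2d$, give
$$\|\mathbb ES_I^\psi\|\lesssim\sqrt{dB_I}+\sqrt{B_I}\,\|\epsilon^\psi\|\lesssim\sqrt{dB_I}.$$
The derivative of $S_I^\psi$ in $\tilde Y$ is $\sum_{i\in I}\psi'(\tilde z_i)\,v_i\otimes u_i$. By the Bessel property, its squared Euclidean norm is $\lesssim dB_I$. Now (7) proves the first claim.

Lemma 10 and (T2) give
$$\|\mathbb ET_I\|^2\lesssim B_I+\sum_{i\in I}(\epsilon_i^{\phi'})^2.$$
Summing over $I$ and using Lemma 9 gives $\sum_I\|\mathbb ET_I\|^2\lesssim n+B$. For Theorem 6(i), compare $\mathbb E\phi'(\tilde z_i)$ with $\gamma_i$ instead. Since $|\mathbb E\phi'(\tilde z_i)-\mathbb E\phi'(z_i)|\le Cd^{-20}$, the added hypotheses and (T2) give $\sum_I\|\mathbb ET_I\|^2\lesssim B$.

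It remains to prove $\mathbb E\|T_I-\mathbb ET_I\|^2\lesssim B_I$. By Maurey–Pisier, it suffices to bound $\mathbb E\|H\|^2$, where
$$H=\sum_{i\in I}c_i\,\langle u_i,\nabla\tilde Y g\rangle\,v_iw_i^\top,\qquad c_i=\phi''(\tilde z_i).$$
Fix $x$ and a unit vector $e$. The Bessel property and (T1) give
$$\mathbb E_g\|He\|^2\le\|\nabla\tilde Y\|^2\Big\|\sum_{i\in I}c_i\langle w_i,e\rangle\,v_i\otimes u_i\Big\|_F^2\lesssim\|\nabla\tilde Y\|^2B_I.$$
For the transpose, split $w_iw_i^\top=\Omega_i+\mathrm{Id}/d$ to get
$$\begin{aligned}\mathbb E_g\|H^\top e\|^2&\le\|\nabla\tilde Y\|^2\Big\|\sum_{i\in I}c_i\langle v_i,e\rangle\,\pi_{l(i)}\otimes w_iw_i^\top\Big\|_F^2\\&\lesssim\|\nabla\tilde Y\|^2\Big(B_I+\frac1d\sum_{I'}\|S_{I'}^{\phi''}\|^2\Big).\end{aligned}$$
There is one set $I'$ for each block of $\tilde Y$, consisting of the layers $l\in I$ for which $\pi_l$ selects that block. Each nonempty $I'$ is $I$ or has the form $I\cap J^+$, so it belongs to $\mathcal D_t$. Also $\sum_{I'}B_{I'}\le2\tau B_I$.

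The last bracket does not depend on $e$, and is always $\lesssim d^{10}$. By the first claim, its expectation is $\lesssim B_I$. The Gaussian series bound, applied for each $x$, and then (6) give $\mathbb E\|H\|^2\lesssim B_I$. ∎

Off $\mathcal B$, the definitions and (3) give
$$Q_t(h)^2=\sigma^2\sum_{I\in\mathcal D_t}\|T_I\|^2,\qquad\max_{l\le t}\|N_l(h)\|^2\le\tau\sigma^2\sum_{I\in\mathcal D_t}\|S_I^\phi\|^2.$$
By Lemma 11, the right sides have expectations $\lesssim\sigma^2B_*$ and $\lesssim\sigma^2m$. Choose $\Gamma_1$ so that, by Markov's inequality, they exceed $\Gamma_1^2\sigma^2B_*$ and $\Gamma_1^2\sigma^2m$ with probability at most $\frac18$ each. Then $\Pr(G_t)\ge\frac34-d^{-20}\ge\frac12$, which completes the induction.

### C.5 Amplifying the probability

Put $R=\sqrt{2p}$. Outside a set of probability at most $e^{-p}$, the input $x$ is within $R$ of a point of $G_L$. Apply Lemma 8 from that point, with
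$$\bar Q\lesssim\Gamma_1\sigma\sqrt{B_*+pB}.$$
For large enough $\Gamma$, we get $Q_L(h(x))\le\bar Q\le\theta/2$ and
$$\max_l\|N_l(h(x))\|\lesssim\Gamma_1\sigma\Big(\sqrt m+\sqrt{pB_*+p^2B}\Big)\lesssim\Gamma_1\sigma\sqrt m.$$
The last step uses $p\le\sqrt B$, $B\le d$ and $B_*\le2d$. Now (5) gives (a). A further application of Lemma 8, starting from $h(x)$, gives (b). This proves Theorem 2 and the soundness claim of Theorem 6(i). ∎

### C.6 Proof of Theorem 3

*Length.* Each matrix bound is a test of positive semidefiniteness, which Gaussian elimination performs in cubic time. Condition (T2) involves two $m\times m$ Gram matrices and costs $O(m^3)$. After sorting the $b_i$, conditions (T1) and (T3) involve $O(m\log2L)$ partial sums, at cost $O(d^3)$ each. Since $dL\le m\le d^2$, the total is $O(m^2d^2)$.

*Completeness.* For (T1), both sums have mean $B_I\,\mathrm{Id}$. For (T2), view $v_iw_i^\top$ and $\Omega_i$ as vectors of norm at most 1. Their covariances have norms $1/d^2$ and $2/(d(d+2))$, and $m\le d^2$. Matrix Chernoff gives (T1) and (T2) at level $C\log d$, except with probability $d^{-11}$.

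Next condition on $w$'s that satisfy (T1) at that level, and reveal the $v_i$ in layer order. For fixed $I$ and $a$, the two sums in (T3) are martingales with increments of norm at most 1. Their variance parameters are at most $dB_I$ and $CB_I\log d$. It suffices to consider the $O(\tau d)$ thresholds that are multiples of $1/d$. Matrix Freedman and a union bound give (T3) when $\tau\ge C\log^2d$. The same argument applies to the coefficients $\gamma_i$ in Theorem 6(i). ∎

## D Details of the proof for affine interpretations

Let $A_l$ be the linear part of $F_l$. Put $\varepsilon=d^{-\delta/4}$, $q=\lceil40/\delta\rceil$ and $\tau=C\log^2d$. The pre-activations $\bar z_i$ of $\bar h$ are affine in $x$. Define
$$P_i(y)=\sum_{j=0}^q\phi^{(j)}(\bar z_i)\,y^j/j!.$$
Starting from $e_l^0=0$, and with $e_0^j=0$ for all $j$, iterate
$$y_i^j=\langle w_i,e_{l(i)-1}^j\rangle,\qquad e_l^{j+1}=(\mathrm{Id}+A_l)e_{l-1}^{j+1}+\sigma\sum_{l(i)=l}P_i(y_i^j)v_i.$$
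Superscripts on $e$ and $y_i$ index the iteration. For all $i$ and all $I\in\mathcal D_L$, regard each of
$$\frac{y_i^q}{\varepsilon},\qquad d^{10}(y_i^q-y_i^{q-1}),\qquad\frac{\varepsilon}{\sqrt{dB_I}}\sum_{i\in I}P_i(y_i^q)v_i,\qquad\frac{\varepsilon}{\sqrt{B_I}}\sum_{i\in I}P_i'(y_i^q)v_iw_i^\top$$
as a matrix $\Xi$. Put $\Psi(x)=\sum_\Xi\operatorname{tr}\big((\Xi\Xi^\top)^q\big)$.

The test checks (T1) and (T2), and computes $\mathbb E_x\Psi$ to within $\frac18$. It accepts if the checks pass and the computed value is at most $\frac38$.

**Length.** The function $\Psi$ is a polynomial of degree $O_\delta(1)$ in the variables $\phi^{(j)}(\bar z_i)$. It has $d^{O_\delta(1)}$ monomials, with coefficients of size $d^{O_\delta(1)}$. Each monomial's expectation is a Gaussian integral in $O_\delta(1)$ dimensions, whose integrand and gradient have polynomial growth. A truncated grid of size $d^{O_\delta(1)}$ gives the required accuracy.

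**Soundness.** If the test accepts, then $\Psi(x)\le1$ with probability at least $\frac12$. For such $x$, every $\|\Xi\|\le1$.

The path $\hat h=\bar h+e^q$ has pre-activations $\bar z_i+y_i^q$. Since $\varepsilon^q\le d^{-10}$, Taylor's theorem shows that $P_i(y_i^q)$ and $P_i(y_i^{q-1})$ are within $O_\delta(d^{-10})$ of $\phi(\bar z_i+y_i^q)$. Likewise $P_i'(y_i^q)$ is within $O_\delta(d^{-10})$ of $\phi'(\bar z_i+y_i^q)$. For large $d$, it follows that
$$\rho(\hat h,h)\le\sigma d^{-7},\qquad Q_L(\hat h)\lesssim\sigma\sqrt B/\varepsilon,\qquad\max_l\|N_l(\hat h)\|\lesssim\sigma\sqrt m/\varepsilon.$$
By Lemma 8, $x\in G_L$, where we take $B_*=B$ and $\Gamma_1=d^{\delta/2}$. The argument of C.5 uses only (T1), (T2) and $\Pr(G_L)\ge\frac12$. It applies with $\Gamma=d^\delta$, because $K\tau$ is polylogarithmic.

**Completeness.** Write $\xi\prec s$ if $\|\xi\|_{L^a}\le s\,d^{o(1)}$ for every fixed $a$, uniformly in the indices, with moments taken over $x,v,w$. The hypotheses give $\bar z_i\prec1$, so all coefficients of $P_i$ are $\prec1$.

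Given $x$ and $w$, each $y_i^j$ depends only on the $v$'s of earlier layers. Moreover,
$$y_i^{j+1}-y_i^j=\sigma\sum_{l(i')<l(i)}\big(P_{i'}(y_{i'}^j)-P_{i'}(y_{i'}^{j-1})\big)\langle a_{ii'},v_{i'}\rangle,$$
where the subtracted term is omitted for $j=0$. The vectors $a_{ii'}$ have norm at most $K$ and do not depend on $v$. So this is a martingale sum, and each inner product is $\prec d^{-1/2}$. Burkholder's and Hölder's inequalities give, by induction on $j<q$,
$$y_i^{j+1}-y_i^j\prec(\sigma\sqrt B)^{j+1}\le d^{-\delta(j+1)}.$$
Hence the first two kinds of $\Xi$ are $\prec\varepsilon$, and $P_i(y_i^q),P_i'(y_i^q)\prec1$.

The other two kinds are martingale sums. Fix $\eta>0$, and replace each coefficient $P_i(y_i^q)$ or $P_i'(y_i^q)$ by zero if its magnitude exceeds $d^\eta$. This changes a sum with superpolynomially small probability. Matrix Chernoff and Freedman, as in C.6, then give $\|\Xi\|\le d^{2\eta}\varepsilon$ except with superpolynomially small probability. All fixed moments of $\|\Xi\|$ are polynomially bounded, so $\|\Xi\|\prec\varepsilon$.

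There are $O(d^2)$ matrices $\Xi$, each of rank at most $d$. Therefore
$$\mathbb E_{x,v,w}\Psi\le d^{3+o(1)}\varepsilon^{2q}\le d^{-16}.$$
By Markov's inequality, $\mathbb E_x\Psi\le\frac14$ except with probability $d^{-10}$. Together with Theorem 3, this proves Theorem 6(ii). ∎

## E Proofs of the lower bounds

*Proof of Proposition 1.* For a fixed unit vector $e$, we have $\mathbb E|\langle v_i,e\rangle|\ge\sqrt{2/(\pi d)}$ and $\mathbb E\langle v_i,e\rangle^2=1/d$. We use the standard bound
$$\Pr\Big(\sum\xi_i\le\sum\mathbb E\xi_i-y\Big)\le\exp\Big(-\frac{y^2}{2\sum\mathbb E\xi_i^2}\Big)$$
for independent nonnegative $\xi_i$. Taking $a_i=\operatorname{sign}\langle v_i,e\rangle$ gives the first claim, except with probability $e^{-cm}$.

For the second, propagate a unit vector through the layers. Let $e$ be its direction on entering layer $l$, which is independent of that layer's weights. Put $\xi_i=(\langle v_i,e\rangle\langle w_i,e\rangle)_+$ and $c_i=\mathbf 1_{\xi_i>0}$. The layer multiplies the norm by at least $1+\sigma\sum_{l(i)=l}\xi_i$. Since $\mathbb E\xi_i\ge1/(\pi d)$ and $\mathbb E\xi_i^2\le1/d^2$, the sum is at least $k/(4d)$ except with probability $e^{-ck}$. A union bound over layers finishes the proof. ∎

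*Proof of Proposition 5.* The terms $\tanh(z_i)v_i$ are martingale differences, so
$$\mathbb E\|h_l-x\|^2=\sigma^2\sum_{l(i)\le l}\mathbb E\tanh^2z_i\le\sigma^2m\le d/100.$$
Thus $\|h_l-x\|\le\sqrt d/4$ with probability at least $0.84$. Also $\|x\|\ge\sqrt d/2$ with probability at least $\frac12$. Hence $\|h_l\|\ge\sqrt d/4$ with probability at least $\frac13$. Each $w_i$ is uniform and independent of the stream it reads, so $\mathbb E\tanh^2z_i\ge c$. Substituting this into the identity above with $l=L$ proves the claim. ∎
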